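# An elementary proof of conjugate duality for multiobjective composed optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Vargyas and Wanka proved a strong duality theorem for properly efficient solutions of finite-dimensional multiobjective problems whose objectives and constraints are increasing convex functions of convex functions. Their constraint qualification is of Slater type, with affine constraints not required to hold strictly. We prove the theorem under the same hypotheses by applying one multiplier lemma twice. The lemma is established in full by a short induction. The proof uses no separation theorem, no formula for the conjugate of a sum or a composition, and no optimality conditions.

*Key words and phrases:* composed convex functions, multiobjective duality, conjugate functions, Farkas lemma.

*Mathematics Subject Classification:* 90C25, 90C29, 90C46.

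## 1. Introduction

Many convex optimization problems are built by composing an increasing convex function with convex ones. For such problems one wants a dual in which the inner and the outer functions are conjugated separately. Duals of this kind, and the conjugation formulas behind them, are studied in [4], [5], [6], [7], [8] and [12], among other works.

The subject of this note is the problem

$$(\mathrm P)\qquad \operatorname*{v-min}_{x\in\mathcal A} f(F(x)),\qquad \mathcal A=\{x\in X: g(G(x))\le 0\}.$$

Throughout, $X\subseteq\mathbf R^n$ is nonempty and convex, and the maps $F:X\to\mathbf R^m$ and $G:X\to\mathbf R^l$ have convex components. The maps $f:\mathbf R^m\to\mathbf R^s$ and $g:\mathbf R^l\to\mathbf R^k$ have convex, componentwise increasing components.

Boţ, Vargyas and Wanka [6] attached a multiobjective dual to (P). Their main result [6, Theorem 4.2] says that, under the constraint qualification (CQ) recalled below, the objective vector of every properly efficient solution of (P) is attained at an efficient solution of the dual. Their proof quotes three results: Lagrange duality, the formula for the conjugate of a sum [10, Theorem 16.4], and the formula for the conjugate of a composition [8]. It then derives five optimality conditions and uses them to construct the dual solution. Later work has made the composition formula more accessible. Burke, Hoheisel and Nguyen [7] deduce it from the sum formula, and Vielma [12] deduces it from perturbation duality. These routes still start from a duality theorem of convex analysis.

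Our aim is a proof of [6, Theorem 4.2] that starts from the definitions. Its only tool is Lemma 2.1, a convex Farkas lemma, whose proof needs just the convexity inequality and the supremum of a set of real numbers. One application gives the multiplier of the constraints. A second gives all the remaining scalar dual variables at once. The passage to the vector dual is then a subtraction.

The ingredients have a history. The statement of Lemma 2.1 is classical (see [3], [11] and [10, Theorems 21.2 and 28.2]). It is equivalent to the Lagrange duality theorem quoted in [6], and is usually proved by separation. Our induction follows the pattern of inductive proofs of the linear Farkas lemma, such as Bartl's [1] (see also [9]). Each multiplier is chosen as in the one-dimensional step of the Hahn–Banach theorem, or in Fourier–Motzkin elimination, which is applied to convex duality in [2]. Replacing inner functions by auxiliary variables is also a known device (see [5] and [7]). The contribution here is the arrangement of these ideas into a short, complete proof.

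Section 2 contains the definitions and the lemma. Section 3 treats the scalarized problem and Section 4 the multiobjective one. Section 5 recovers the special cases considered in [6].

## 2. Notations and preliminary results

Inequalities between vectors are meant componentwise, and $e$ is a vector of ones of the appropriate size. A real function $\varphi$ is *componentwise increasing* if $y\le y'$ implies $\varphi(y)\le\varphi(y')$. For $\varphi:X\to\mathbf R$ put

$$\varphi_X^*(p)=\sup_{x\in X}\{p^Tx-\varphi(x)\}\in\mathbf R\cup\{+\infty\}.$$

The subscript is omitted for functions defined on the whole space. We write $v(\cdot)$ for the optimal value of a scalar problem.

The functions $f_i\circ F$ and $g_j\circ G$ are convex. Indeed, for $x,w\in X$ and $\theta\in[0,1]$,

$$f_i\big(F(\theta x+(1-\theta)w)\big)\le f_i\big(\theta F(x)+(1-\theta)F(w)\big)\le\theta f_i(F(x))+(1-\theta)f_i(F(w)),$$

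and likewise for $g_j\circ G$. The constraint qualification of [6] reads as follows.

**(CQ)** There is a point $x'$ in the relative interior of $X$ such that $g_j(G(x'))\le0$ for $j=1,\dots,k$, with strict inequality whenever $g_j\circ G$ is not the restriction to $X$ of an affine function.

DEFINITION 2.1 ([6]). A point $\bar x\in\mathcal A$ is *properly efficient* for (P) if it minimizes $\lambda^Tf(F(x))$ over $\mathcal A$ for some $\lambda\in\operatorname{int}(\mathbf R^s_+)$.

DEFINITION 2.2. A point $a$ of a convex set $C$ is an *inner point* of $C$ if, for each $x\in C$, we have $a+\varepsilon(a-x)\in C$ for all sufficiently small $\varepsilon>0$.

Relative interior points are inner, because $a+\varepsilon(a-x)$ lies in the affine hull of $C$. A tuple of inner points is an inner point of the product of the sets.

LEMMA 2.1. *Let $a$ be an inner point of a convex set $C$, and let $\varphi,c_1,\dots,c_\nu:C\to\mathbf R$ be convex. Suppose that for each $j$ either $c_j(a)<0$, or $c_j(a)=0$ and $c_j$ is affine. If*

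$$x\in C,\quad c_1(x)\le0,\ \dots,\ c_\nu(x)\le0\quad\Longrightarrow\quad\varphi(x)\ge0,\tag{1}$$

*then there are $t_1,\dots,t_\nu\ge0$ such that $\varphi+\sum_{j=1}^\nu t_jc_j\ge0$ on $C$.*

PROOF. We use induction on $\nu$, the case $\nu=0$ being trivial. Write $c=c_\nu$. If (1) remains true without the last constraint, take $t_\nu=0$ and apply the induction hypothesis. Otherwise there is $b\in C$ with

$$\varphi(b)<0,\qquad c_j(b)\le0\quad(j<\nu),\qquad c(b)>0.$$

The function $c$ also takes a negative value on $C$: either at $a$ or, if $c(a)=0$, at $a+\varepsilon(a-b)$. Consider the convex set

$$C'=\begin{cases}\{x\in C:c(x)\le0\},&\text{if }c(a)<0,\\ \{x\in C:c(x)=0\},&\text{if }c(a)=0.\end{cases}$$

The point $a$ is inner for $C'$. Indeed, for $x\in C'$ and small $\varepsilon>0$, the value $c(a+\varepsilon(a-x))$ is negative in the first case, since a convex function lies below its chords. In the second case it is zero, since $c$ is affine. The induction hypothesis on $C'$ therefore gives $t_1,\dots,t_{\nu-1}\ge0$ with

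$$\psi:=\varphi+\sum_{j<\nu}t_jc_j\ge0\quad\text{on }C'.$$

The function $\psi$ is convex on $C$, and $\psi(b)<0$.

Let $x,y\in C$ satisfy $c(x)<0<c(y)$. In both cases the convex combination $\big(c(y)x-c(x)y\big)/\big(c(y)-c(x)\big)$ belongs to $C'$. Convexity of $\psi$ gives $c(y)\psi(x)-c(x)\psi(y)\ge0$, that is,

$$-\frac{\psi(y)}{c(y)}\le-\frac{\psi(x)}{c(x)}.\tag{2}$$

Put $t_\nu=\sup\{-\psi(y)/c(y):y\in C,\ c(y)>0\}$. This number is positive, as $y=b$ shows. It is finite by (2), since $c$ takes a negative value. The inequality $\psi+t_\nu c\ge0$ holds where $c>0$ by the definition of $t_\nu$, and where $c<0$ by (2). It also holds where $c=0$, because those points lie in $C'$. □

## 3. Duality for the scalarized problem

Fix $\lambda\in\operatorname{int}(\mathbf R^s_+)$. The scalarized problem and its dual from [6] are

$$(\mathrm P_\lambda)\quad\inf_{x\in\mathcal A}\lambda^Tf(F(x)),\qquad\qquad(\mathrm D_\lambda)\quad\sup_{\eta\in Y_\lambda}d_\lambda(\eta).$$

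Here $Y_\lambda$ is the set of all $\eta=(p,q,q',r,t)$, with $r=(r^1,\dots,r^s)$, such that

$$p\in\mathbf R^n,\qquad r^i\in\mathbf R^m_+,\qquad q=\sum_{i=1}^s\lambda_ir^i,\qquad q'\in\mathbf R^l_+,\qquad t\in\mathbf R^k_+,$$

and

$$d_\lambda(\eta)=-\sum_{i=1}^s\lambda_if_i^*(r^i)-(t^Tg)^*(q')-(q^TF)_X^*(p)-(q'^TG)_X^*(-p).$$

We give each of these conjugates its own variable. Let $Z=X\times X\times(\mathbf R^m)^s\times\mathbf R^l$, with points $\xi=(x,w,y^1,\dots,y^s,z)$. For $\eta\in Y_\lambda$ define

$$\begin{aligned}\Lambda_\eta(\xi)={}&\sum_{i=1}^s\lambda_if_i(y^i)+t^Tg(z)\\&+\sum_{i=1}^s\lambda_i(r^i)^T\big(F(x)-y^i\big)+q'^T\big(G(w)-z\big)+p^T(w-x).\end{aligned}$$

Collecting the terms by variable gives

$$\begin{aligned}\Lambda_\eta(\xi)={}&\sum_{i=1}^s\lambda_i\big[f_i(y^i)-(r^i)^Ty^i\big]+\big[t^Tg(z)-q'^Tz\big]\\&+\big[q^TF(x)-p^Tx\big]+\big[q'^TG(w)+p^Tw\big].\end{aligned}\tag{3}$$

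The brackets depend on independent variables, so the definition of the conjugate yields

$$d_\lambda(\eta)=\inf_{\xi\in Z}\Lambda_\eta(\xi).\tag{4}$$

THEOREM 3.1 (weak duality). *For all $x\in\mathcal A$ and $\eta\in Y_\lambda$ we have $d_\lambda(\eta)\le\lambda^Tf(F(x))$.*

PROOF. Put $\hat x=(x,x,F(x),\dots,F(x),G(x))\in Z$. By (4),

$$d_\lambda(\eta)\le\Lambda_\eta(\hat x)=\lambda^Tf(F(x))+t^Tg(G(x))\le\lambda^Tf(F(x)).\qquad\square$$

THEOREM 3.2 (strong duality). *If* (CQ) *holds, then $v(\mathrm D_\lambda)=v(\mathrm P_\lambda)$. If moreover $v(\mathrm P_\lambda)>-\infty$, then $(\mathrm D_\lambda)$ has an optimal solution.*

PROOF. Let $v=v(\mathrm P_\lambda)$. Since $x'\in\mathcal A$, we have $v<+\infty$. By Theorem 3.1 we may assume that $v$ is finite, and it suffices to find $\eta\in Y_\lambda$ with $d_\lambda(\eta)\ge v$.

Apply Lemma 2.1 with $C=X$, $a=x'$, $\varphi=\lambda^T(f\circ F)-v$ and $c_j=g_j\circ G$. We obtain $t\in\mathbf R^k_+$ such that

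$$\lambda^Tf(F(x))+t^Tg(G(x))\ge v\qquad\text{for all }x\in X.\tag{5}$$

Next take $C=Z$, the convex function $\varphi(\xi)=\sum_i\lambda_if_i(y^i)+t^Tg(z)-v$, and the components of the convex constraints

$$\lambda_i\big(F(x)-y^i\big)\le0\quad(i=1,\dots,s),\qquad G(w)-z\le0,\qquad w-x\le0,\qquad x-w\le0.$$

These constraints force $w=x$, $y^i\ge F(x)$ and $z\ge G(x)$. Hence they imply $\varphi(\xi)\ge0$, by (5) and the monotonicity of $f$ and $g$. At the inner point

$$a=\big(x',x',F(x')+e,\dots,F(x')+e,G(x')+e\big)$$

of $Z$, the first two groups of constraints hold strictly. The last two are affine and hold with equality. So Lemma 2.1 applies again and gives nonnegative multiplier vectors $r^1,\dots,r^s$, $q'$, $p^+$, $p^-$, in the order of the constraints.

Set $p=p^+-p^-$ and $q=\sum_i\lambda_ir^i$. Then $\eta=(p,q,q',r,t)\in Y_\lambda$, and the conclusion of the lemma says exactly that $\Lambda_\eta\ge v$ on $Z$. By (4), $d_\lambda(\eta)\ge v$. □

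REMARK 3.1. The multiplier $t$ is found first because (CQ) concerns $g_j\circ G$ rather than $g_j$. For example, if $k=l=1$, $G=0$ and $g(z)=\max\{z,0\}$, then $g\circ G$ is affine, whereas $g$ is not affine and is nowhere negative. Lemma 2.1 would not apply to the constraint $g(z)\le0$ on $Z$.

REMARK 3.2. Equality holds in Theorem 3.1 if and only if $t^Tg(G(x))=0$ and $\hat x$ minimizes each bracket in (3). These are the five optimality conditions of [6, Theorem 3.3]. They are not needed below.

## 4. The multiobjective dual problem

The dual of (P) introduced in [6] is

$$(\mathrm D)\qquad\operatorname*{v-max}_{(\eta,\lambda,u)\in\mathcal B}h(\eta,\lambda,u),$$

where

$$\mathcal B=\big\{(\eta,\lambda,u):\lambda\in\operatorname{int}(\mathbf R^s_+),\ \eta\in Y_\lambda,\ u\in\mathbf R^s,\ \lambda^Tu=0\big\}$$

and, for $i=1,\dots,s$,

$$h_i(\eta,\lambda,u)=-f_i^*(r^i)-\frac1{s\lambda_i}\Big((t^Tg)^*(q')+(q^TF)_X^*(p)+(q'^TG)_X^*(-p)\Big)+u_i.$$

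The values of $h_i$ lie in $\mathbf R\cup\{-\infty\}$. Multiplying by $\lambda_i$ and summing, we find for every $u\in\mathbf R^s$ that

$$\lambda^Th(\eta,\lambda,u)=d_\lambda(\eta)+\lambda^Tu.\tag{6}$$

DEFINITION 4.1. A point $\bar\beta\in\mathcal B$ is *efficient* for (D) if no $\beta\in\mathcal B$ satisfies $h(\beta)\ge h(\bar\beta)$ and $h(\beta)\ne h(\bar\beta)$.

THEOREM 4.1 (weak duality). *If $x\in\mathcal A$, $(\eta,\lambda,u)\in\mathcal B$ and $h(\eta,\lambda,u)\ge f(F(x))$, then $h(\eta,\lambda,u)=f(F(x))$.*

PROOF. Otherwise, since all $\lambda_i$ are positive, (6) gives $d_\lambda(\eta)=\lambda^Th(\eta,\lambda,u)>\lambda^Tf(F(x))$. This contradicts Theorem 3.1. □

We now reach the main theorem of [6].

THEOREM 4.2 (strong duality). *Under the standing assumptions of Section 1, let* (CQ) *hold and let $\bar x$ be properly efficient for* (P). *Then* (D) *has an efficient solution $(\bar\eta,\bar\lambda,\bar u)\in\mathcal B$ with $h(\bar\eta,\bar\lambda,\bar u)=f(F(\bar x))$.*

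PROOF. Choose $\bar\lambda\in\operatorname{int}(\mathbf R^s_+)$ such that $\bar x$ solves $(\mathrm P_{\bar\lambda})$. Theorem 3.2 gives $\bar\eta\in Y_{\bar\lambda}$ with $d_{\bar\lambda}(\bar\eta)=\bar\lambda^Tf(F(\bar x))$. In particular, all conjugates occurring in $d_{\bar\lambda}(\bar\eta)$ are finite, so we may define

$$\bar u=f(F(\bar x))-h(\bar\eta,\bar\lambda,0)\in\mathbf R^s.$$

Then $h(\bar\eta,\bar\lambda,\bar u)=f(F(\bar x))$, and (6) gives $\bar\lambda^T\bar u=0$. Thus $(\bar\eta,\bar\lambda,\bar u)\in\mathcal B$, and this point is efficient by Theorem 4.1. □

## 5. Special cases

**5.1. Problems without outer functions.** Let $m=s$ and $l=k$, and let $f$ and $g$ be identity maps. Then (P) is the problem of minimizing $F(x)$ subject to $x\in X$ and $G(x)\le0$. The conjugate $f_i^*$ is zero at the $i$-th unit vector, $(t^Tg)^*$ is zero at $t$, and both are $+\infty$ elsewhere. A finite dual objective therefore forces $q=\lambda$ and $q'=t$, and its components become

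$$-\frac1{s\lambda_i}\Big((\lambda^TF)_X^*(p)+(t^TG)_X^*(-p)\Big)+u_i.$$

Theorem 4.1 and, under (CQ), Theorem 4.2 now give Theorems 5.1 and 5.2 of [6].

**5.2. Problems with the set constraint alone.** Let $g=0$ and $G=0$, so that $\mathcal A=X$. Condition (CQ) holds automatically, because a nonempty convex subset of $\mathbf R^n$ has a nonempty relative interior [10, Theorem 6.2]. A finite dual objective forces $q'=0$, and its components become

$$-f_i^*(r^i)-\frac1{s\lambda_i}\Big((q^TF)_X^*(p)+\sup_{x\in X}(-p^Tx)\Big)+u_i.$$

Theorems 4.1 and 4.2 now give Theorems 5.3 and 5.4 of [6].
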